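# An Accelerated Gauss-Newton Based BFGS Method for Symmetric Nonlinear Equations with Indefinite Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract** A BFGS method with an accelerated global phase is given for symmetric nonlinear equations. Suppose that on the whole space the Jacobian is continuous, has its spectrum in $[-L_-,-m_-]\cup[m_+,L_+]$, and varies by at most $\nu$, where these bounds are known and $\min L_\pm\ge2\max m_\pm$. Then the residual is reduced by a factor $\varepsilon$ within $O(N\chi\ln^3\kappa\,\ln(\kappa/\varepsilon))$ function evaluations, where
$$N=\sqrt{\frac{L_+L_-}{m_+m_-}},\qquad \chi=1+\frac{\min\{\nu,L_+,L_-\}}{\max\{m_+,m_-\}},\qquad \kappa=\frac{\max L_\pm}{\min m_\pm}.$$
The bound involves neither the dimension nor a modulus of continuity of the Jacobian. In high dimension every deterministic method needs order $N\ln(1/\varepsilon)$ evaluations, so the bound is optimal up to logarithms when $\chi$ is bounded. The method converges Q-superlinearly without a Hölder condition.

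**Key words** BFGS method, symmetric equations, acceleration, global convergence, superlinear convergence

## 1 Introduction

Quasi-Newton methods are attractive for nonlinear equations because they use function values only. We consider
$$F(x)=0,\qquad x\in R^n, \tag{1.1}$$
where the Jacobian $F'(x)$ is symmetric but may be indefinite. Put $\theta(x)=\frac12\|F(x)\|^2$. By symmetry, the quotient
$$q(x,\tau)=\big(F(x+\tau F(x))-F(x)\big)/\tau \tag{1.2}$$
approximates $\nabla\theta(x)=F'(x)F(x)$.

Li and Fukushima [1] based a Gauss-Newton type BFGS method on (1.2), and Gu, Li, Qi and Zhou [2] made it norm descent. Wei, Yuan and Lian [3] proposed a variant that keeps the matrices positive definite under any line search. Their theorems state global convergence for bi-Lipschitz $F$, and superlinear convergence when $F'$ is Hölder continuous at the solution. They do not bound the number of evaluations.

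Global linear rates came later. Abernethy, Lai and Wibisono [4] obtained one for gradient descent on $\theta$ when $F'$ is Lipschitz. Shugart and Altschuler [5] used steps of both signs for convex-concave problems. The closest work is that of Su, Zhang and Zhao. Under uniform nondegeneracy on the whole space, they proved a dimension-free linear rate without a modulus of continuity of $F'$ [6]. They then did so for a fixed alternation of descent and ascent steps [7].

Linear systems can be solved much faster than a fixed alternation allows. Let the spectrum of $F'(x)$ lie in
$$E=[-L_-,-m_-]\cup[m_+,L_+],$$
let $\|F'(x)-F'(y)\|\le\nu$, and write
$$m=\min m_\pm,\quad \bar m=\max m_\pm,\quad L=\min L_\pm,\quad M=\max L_\pm,\quad \kappa=M/m .$$
Enlarging $L_\pm$ if necessary, we assume $L\ge2\bar m$. Define
$$N=\sqrt{\frac{L_+L_-}{m_+m_-}},\qquad \chi=1+\frac{\min\{\nu,L\}}{\bar m}. \tag{1.3}$$
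In the worst case, a fixed alternation needs order $M^2/(m_+m_-)\ge N^2$ steps to halve the residual (Section 6). The lower bound for arbitrary deterministic methods is only of order $N$.

Our main result, Theorem 4.1, reaches $N\chi$ up to logarithms when the above bounds are known and hold on $R^n$. This is optimal up to logarithms in two situations.

1. One of the two intervals is well conditioned, since $\chi\le1+\min\{L_+/m_+,L_-/m_-\}$. The Jacobian may then vary arbitrarily within the class, and its eigenspaces may rotate.
2. The variation $\nu$ is at most a fixed multiple of the width of the spectral gap.

To our knowledge, no accelerated bound of this kind was known for this class. In general, $N\chi$ is smaller than $M^2/(m_+m_-)$ by a factor of order at least $(M/L)^{3/2}(\bar m/m)^{1/2}$. The bound in [6] is also explicit in the endpoints, and we do not compare with it term by term. When $m_+\asymp m_-$ and $L_+\asymp L_-\asymp\nu$, our bound is $\kappa^2$ up to logarithms. We claim no improvement in that case.

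The proof rests on two observations. A shift inside the spectral gap turns (1.1) into a strongly convex problem. The shifted equations, in turn, have a smooth merit function whose nonconvexity is governed by $\nu$ rather than by $M$.

Several ingredients are borrowed. Merit functions built from envelopes of the potential are used for this class in [6]. Convexification by a shift is related to the dual action principle [8] and to saddle envelopes [9]. We use Nesterov's method [10] within proximal schemes, as in [11, 12]. Updating a BFGS matrix along directions other than the step is an idea found in [13, 14].

Section 2 constructs the auxiliary functions, and Section 3 states the algorithm. Sections 4 and 5 treat global and superlinear convergence. Section 6 gives the lower bound and examples.

## 2 Descent functions by shifting the equation

We work with two sets of assumptions. The first is contained in Assumption 1 of [3].

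**Assumption 1**

(A) The level set $\Omega=\{x:\theta(x)\le\theta(x_0)\}$ is bounded.

(B) $F$ is continuous on $R^n$. On an open set $\Omega_1\supset\Omega$ it is $C^1$ with symmetric Jacobian.

(C) For some $m_0>0$, $\|F(x)-F(y)\|\ge m_0\|x-y\|$ on $\Omega_1$.

**Assumption 2** $F$ is $C^1$ on $R^n$. For all $x,y$, the matrix $F'(x)$ is symmetric with spectrum in $E$, and $\|F'(x)-F'(y)\|\le\nu$. Moreover, $L\ge2\bar m>0$ and $m>0$.

One may always take $\nu=2M$. Hence every $C^1$ bi-Lipschitz map of $R^n$ with symmetric Jacobian satisfies Assumption 2 for suitable constants.

We use Hadamard's theorem [15]: if $T:R^n\to R^n$ is $C^1$ and $\|T'(x)^{-1}\|\le1/a$ everywhere, then $T$ is a diffeomorphism of $R^n$. The mean value inequality for $T^{-1}$ then gives
$$\|T(x)-T(y)\|\ge a\|x-y\|. \tag{2.1}$$
Thus Assumption 2 implies Assumption 1, and (1.1) has a unique solution $x^*$. Recall also that a $C^1$ map on $R^n$ with symmetric Jacobian is a gradient.

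**Lemma 2.1** Let $T$ be $C^1$ on $R^n$ with symmetric Jacobian. Let $s>0$, and suppose $\|(T'(x)+sI)^{-1}\|\le1/a$ for all $x$. Let $P(z)$ be the solution $x$ of $T(x)+s(x-z)=0$, and put
$$T_s(z)=s(z-P(z)).$$
Then $T_s$ is $C^1$ and has the same zeros as $T$. Its Jacobian is symmetric, with eigenvalues $s\lambda/(s+\lambda)$, where $\lambda$ runs over the eigenvalues of $T'(P(z))$. If $T'$ varies by at most $\nu$, then $T_s'$ varies by at most $s^2\nu/a^2$.

**Proof** By Hadamard's theorem, $P(z)=(T+sI)^{-1}(sz)$ is well defined and $C^1$. With $J=T'(P(z))$ we get
$$T_s'(z)=sI-s^2(J+sI)^{-1}.$$
This gives the eigenvalues. The bound on the variation follows from
$$(J_1+sI)^{-1}-(J_2+sI)^{-1}=(J_1+sI)^{-1}(J_2-J_1)(J_2+sI)^{-1}.$$
Finally, $T_s(z)=0$ means $P(z)=z$, which means $T(z)=0$. The proof is complete.

For the rest of this section, let Assumption 2 hold. Replacing $F$ by $-F$ if necessary, we take $m_+=m$ and $m_-=\bar m$. Set
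$$t=\bar m/2,\qquad c=\bar m/4,\qquad \sigma=\bar m+\min\{4\nu,8L\}.$$
Then
$$\bar m\chi\le\sigma\le8\bar m\chi,\qquad c\le\sigma\le9L. \tag{2.2}$$

**Lemma 2.2** $F_t$ is the gradient of a function $\varphi$ with $\frac m3I\preceq\nabla^2\varphi\preceq\bar mI$. The minimizer of $\varphi$ is $x^*$.

**Proof** The eigenvalues of $F'+tI$ have modulus at least $t$, so Lemma 2.1 applies. For $\lambda\ge m$, the number $t\lambda/(t+\lambda)$ lies in $[m/3,t]$, because $m\le2t$. For $\lambda\le-2t$, it equals $t|\lambda|/(|\lambda|-t)$ and lies in $[t,2t]$. The proof is complete.

To evaluate $F_t(z)$ we must find the zero $P(z)$ of
$$R(x)=\pm\big(F(x)+t(x-z)\big).$$
Choose the plus sign if $L_-\le L_+$, and the minus sign otherwise. Since $t\le L/4$, the spectrum of $R'$ lies in $[-2L,-t]\cup[t,2M]$. In the notation of Lemma 2.1, put $G=R_{4L}$.

**Lemma 2.3** The only zero of $G$ is $P(z)$. The eigenvalues of $G'$ have moduli in $[c,4L]$, and $G'$ varies by at most $\sigma$.

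**Proof** Apply Lemma 2.1 with $s=4L$ and $a=2L$. The function $4L\lambda/(4L+\lambda)$ maps $[-2L,-t]$ into $[-4L,-t]$, and $[t,2M]$ into $[t/2,4L]$. The variation of $G'$ is at most $4\nu$ by Lemma 2.1, and at most $8L$ by the bound on the eigenvalues. The proof is complete.

Write $G=\nabla g$ and define
$$\Phi(x,y)=\frac{g(x+y)-g(x-y)}2-\frac\sigma2\|y\|^2,\qquad D(x)=\max_y\Phi(x,y). \tag{2.3}$$
The algorithm never evaluates $g$ or $D$.

**Lemma 2.4** The maximizer $y(x)$ in (2.3) is the fixed point of the map
$$y\mapsto\big(G(x+y)+G(x-y)\big)/(2\sigma),$$
which is a contraction with ratio at most $1/2$. The function $D$ is $C^2$, and with $y=y(x)$ we have
$$\|y\|\le\frac{2\|G(x)\|}\sigma,\qquad \frac{\|G(x)\|^2}{3\sigma}\le D(x)\le\frac{\|G(x)\|^2}{\sigma}, \tag{2.4}$$
$$\nabla D(x)=\frac{G(x+y)-G(x-y)}2,\qquad \|\nabla D(x)\|\ge\frac{2c}{3\sigma}\|G(x)\|, \tag{2.5}$$
$$-\frac\sigma2I\preceq\nabla^2D(x)\preceq\Big(\frac\sigma2+\frac{32L^2}\sigma\Big)I. \tag{2.6}$$

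**Proof** Put $X=\frac12(G'(x+y)-G'(x-y))$ and $Y=\frac12(G'(x+y)+G'(x-y))$. By Lemma 2.3, $\|X\|\le\sigma/2$ and $\|Y\|\le4L$. Also
$$\Phi_{xx}=X,\qquad\Phi_{xy}=Y,\qquad\Phi_{yy}=X-\sigma I.$$
Thus $\Phi(x,\cdot)$ is concave, with curvature between $\sigma/2$ and $3\sigma/2$. Its stationarity equation is the stated fixed point equation, and the map in that equation has Jacobian $X/\sigma$.

At $y=0$, the function $\Phi(x,\cdot)$ has value $0$ and gradient $G(x)$. The curvature bounds therefore give (2.4), as well as $\|y(x)\|\ge2\|G(x)\|/(3\sigma)$.

By the implicit function theorem, $y(\cdot)$ is $C^1$ and $\nabla D=\Phi_x$. By (2.1) applied to $G$, $\|\nabla D(x)\|\ge c\|y(x)\|$. This proves (2.5). Finally,
$$\nabla^2D=X+Y(\sigma I-X)^{-1}Y,$$
and the second term lies between $0$ and $(32L^2/\sigma)I$. The proof is complete.

The next lemma shows that a rough proximal step decreases $D$ at a rate depending only on $\sigma/c\le32\chi$.

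**Lemma 2.5** Fix $w$ and let $h(u)=D(u)+\frac\sigma2\|u-w\|^2$. If $h(w^+)-\min h\le\frac14(h(w)-\min h)$, then
$$D(w^+)\le\Big(1-\frac{c^2}{16\sigma^2}\Big)D(w).$$

**Proof** By (2.6), $h$ is $\sigma/2$-strongly convex. Let $u^\circ$ be its minimizer, and put $d=\|w-u^\circ\|$ and $\Delta=D(w)-h(u^\circ)$. Then $\Delta\ge\sigma d^2/4$ and $\|\nabla D(u^\circ)\|=\sigma d$. By (2.4) and (2.5),
$$D(u^\circ)\le\frac{9\sigma}{4c^2}\|\nabla D(u^\circ)\|^2\le\frac{9\sigma^2}{c^2}\Delta .$$
Hence $D(w)=\Delta+D(u^\circ)+\frac\sigma2d^2\le12(\sigma/c)^2\Delta$. Since $D(w^+)\le h(w^+)\le D(w)-\frac34\Delta$, the claim follows. The proof is complete.

## 3 The statement of algorithms

We first give five procedures, from the innermost to the outermost. Put
$$K_1=2+\frac ML,\qquad K_2=3+\frac{64L^2}{\sigma^2},\qquad K_3=\frac{3\bar m}m,$$
$$\zeta_0=\frac1{\kappa^2\sqrt{K_3}},\qquad\eta_3=\frac{\zeta_0}{24K_3},\qquad\eta_2=\frac1{96K_2},\qquad\eta_1=\frac{\eta_2}{10^5\kappa^3}.$$

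**Procedure 1** (Nesterov's method [10]) The input is a starting point $p$, numbers $0<\alpha\le\beta$, a tolerance $\zeta\in(0,1)$, and a rule for approximating a gradient $\nabla h$. Put $\rho=\sqrt{\alpha/\beta}$ and $u=v=p$. Repeat the following $\lceil2\rho^{-1}\ln(4/\zeta)\rceil$ times, and return $u$:
$$w:=\frac{u+\rho v}{1+\rho},\qquad b:\approx\nabla h(w),\qquad u:=w-\frac b\beta,\qquad v:=(1-\rho)v+\rho\Big(w-\frac b\alpha\Big).$$

**Procedure 2** (value of $G$ at $x$) Apply Procedure 1 from $x$ to the gradient $u\mapsto R(u)+4L(u-x)$, with $\alpha=2L$, $\beta=2M+4L$ and $\zeta=\eta_1/\sqrt{K_1}$. If the result is $u$, return $\tilde G(x)=4L(x-u)$.

**Procedure 3** (value of $\nabla D$ at $x$) Let $j=\lceil\log_2(2000\kappa^2/\eta_2)\rceil$ and $y_0=0$. For $i<j$, put
$$y_{i+1}=\big(\tilde G(x+y_i)+\tilde G(x-y_i)\big)/(2\sigma).$$
Return $\frac12\big(\tilde G(x+y_j)-\tilde G(x-y_j)\big)$.

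**Procedure 4** (value of $F_t$ at $z$) Form $R$, $G$ and $D$ for this $z$. Let $z_0=z$ and $j=\lceil32(\sigma/c)^2\ln(28\kappa/\eta_3)\rceil$. For $i<j$, obtain $z_{i+1}$ by applying Procedure 1 from $z_i$ to $D(u)+\frac\sigma2\|u-z_i\|^2$. Use $\alpha=\sigma/2$, $\beta=K_2\alpha$, $\zeta=1/2$, and Procedure 3 for $\nabla D$. Return $t(z-z_j)$.

**Procedure 5** (reduction of the residual from $x$) Apply Procedure 1 from $x$ to $\varphi$, with $\alpha=m/3$, $\beta=\bar m$, $\zeta=\zeta_0$, and Procedure 4 for $\nabla\varphi=F_t$. Evaluate $F$ at the resulting point $x'$.

Procedure 5 is a fixed finite sequence of evaluations of $F$ and linear combinations of vectors. It can therefore be executed even when the supplied constants are wrong. The main algorithm advances it by one evaluation per iteration. We write $F_k=F(x_k)$ for integer $k$, and $e_i$ for the coordinate vectors.

**Algorithm 1**

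*Step 0* Choose $x_0$, a symmetric positive definite $B_0$, and $\tau_0\in(0,1)$. Choose positive $m_\pm,L_\pm$ with $L\ge2\bar m$, and $\nu\ge0$. Let $k:=0$.

*Step 1* Stop if $F_k=0$. If no run of Procedure 5 is in progress, start one from $x_k$. Perform the next evaluation of the current run, and call the evaluated point $p_k$.

*Step 2* Solve $B_kd_k+q(x_k,1)=0$.

*Step 3* Put $\hat x_k=x_k-\tau_kq(x_k,\tau_k)$. If $\theta(\hat x_k)\le(1-\tau_k^2)\theta(x_k)$, let $\tau_{k+1}=\tau_k$. Otherwise let $\tau_{k+1}=\tau_k/2$.

*Step 4* Let $x_{k+1}$ minimize $\theta$ among $x_k$, $p_k$, $x_k+d_k$ and $\hat x_k$.

*Step 5* With $i=1+(k\bmod n)$, put
$$s_k=\|F_k\|e_i,\qquad\delta_k=F(x_k+s_k)-F_k,\qquad\gamma_k=F(x_k+\delta_k)-F_k.$$
If $\gamma_k^Ts_k\le0$, let $B_{k+1}=B_k$. Otherwise let
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{\gamma_k\gamma_k^T}{\gamma_k^Ts_k}. \tag{3.1}$$
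Let $k:=k+1$ and go to Step 1.

**Property** Each $B_k$ is positive definite, $\{\theta(x_k)\}$ is nonincreasing, and an iteration uses at most seven evaluations of $F$.

The vector $\gamma_k$ is formed as in [1]. The modified vector of [3] is a multiple of a perturbed first difference of $F$, and in general it does not approximate $F'(x^*)^2s_k$. Below we assume that the algorithm does not stop.

## 4 Global convergence analysis

We begin with the stability of Procedure 1.

**Lemma 4.1** Let $h$ be $C^2$ with $\alpha I\preceq\nabla^2h\preceq\beta I$ and minimizer $u^\circ$. Put $K=\beta/\alpha$. Suppose that every approximate gradient in Procedure 1 satisfies
$$\|b-\nabla h(w)\|\le\frac{\zeta\beta}{24K}\big(\|w-u^\circ\|+\|p-u^\circ\|\big). \tag{4.1}$$
Then the output $u$ satisfies
$$h(u)-h(u^\circ)\le\zeta^2\big(h(p)-h(u^\circ)\big),\qquad\|u-u^\circ\|\le\zeta\sqrt K\|p-u^\circ\|.$$

**Proof** Let $V(u,v)=h(u)-h(u^\circ)+\frac\alpha2\|v-u^\circ\|^2$. First consider one step with $b=\nabla h(w)$. Then $h(u^+)\le h(w)-\|b\|^2/(2\beta)$. Expand $\|v^+-u^\circ\|^2$, and use $\rho^2/\alpha=1/\beta$ and $\rho(v-w)=w-u$. This gives
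$$V^+\le h(w)-h(u^\circ)-\rho\,b^T(w-u^\circ)-(1-\rho)b^T(w-u)+\frac{\rho\alpha}2\|w-u^\circ\|^2+\frac{(1-\rho)\alpha}2\|v-u^\circ\|^2 .$$
Strong convexity between $w$ and $u^\circ$, and convexity between $w$ and $u$, yield $V^+\le(1-\rho)V$.

Now let $b$ have error $e$. This moves $u^+$ by $\|e\|/\beta$ and $v^+$ by $\rho\|e\|/\alpha$. Since $\|\nabla h\|^2\le2\beta(h-h(u^\circ))$, the function $\sqrt{h-h(u^\circ)}$ is $\sqrt{\beta/2}$-Lipschitz. Therefore
$$\sqrt{V^+}\le(1-\rho/2)\sqrt V+\|e\|/\sqrt\beta .$$

Let $V_0$ be the initial value. While $V\le V_0$, both distances in (4.1) are at most $\sqrt{2V_0/\alpha}$, so $\|e\|/\sqrt\beta\le(\zeta\rho/8)\sqrt{V_0}$. By induction, $V_j\le V_0$ for all $j$, and
$$\sqrt{V_j}\le\big((1-\rho/2)^j+\zeta/4\big)\sqrt{V_0}.$$
At the last step, $V\le\zeta^2V_0/4$. Both claims follow from
$$V_0\le2\big(h(p)-h(u^\circ)\big)\le\beta\|p-u^\circ\|^2.$$
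The proof is complete.

**Lemma 4.2** Let Assumption 2 hold with the supplied constants. Then Procedures 2, 3 and 4 return $G(x)$, $\nabla D(x)$ and $F_t(z)$ with relative errors at most $\eta_1$, $\eta_2$ and $\eta_3$, respectively. Procedure 5 gives $\|F(x')\|\le\|F(x)\|/\kappa$.

**Proof** *Procedure 2.* The gradients are exact, and their Jacobian has spectrum in $[2L,2M+4L]$. The minimizer $u^\circ$ satisfies $G(x)=4L(x-u^\circ)$. By Lemma 4.1, $\|u-u^\circ\|\le\eta_1\|x-u^\circ\|$, as required.

*Procedure 3.* Put $r=\|G(x)\|$, $y=y(x)$ and $Q=17\kappa$. Note that $4L/\sigma\le Q/4$ and $\eta_1Q\le1$.

Suppose $\|y_i-y\|\le2r/\sigma$, which holds for $i=0$ by (2.4). Then $\|y_i\|\le4r/\sigma$, and so $\|G(x\pm y_i)\|\le(1+16L/\sigma)r\le Qr$. Lemma 2.4 gives
$$\|y_{i+1}-y\|\le\tfrac12\|y_i-y\|+\eta_1Qr/\sigma\le2r/\sigma .$$
By induction, $\|y_j-y\|\le(2^{1-j}+2\eta_1Q)r/\sigma$. The error of the output is thus at most
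$$4L\|y_j-y\|+\eta_1Qr\le(2^{-j}Q+2\eta_1Q^2)r .$$
By (2.2) and (2.5), $r\le54\kappa\|\nabla D(x)\|$. The relative error is therefore at most
$$918\kappa^22^{-j}+31212\kappa^3\eta_1\le\eta_2.$$

*Procedure 4.* By (2.6), the function $h(u)=D(u)+\frac\sigma2\|u-z_i\|^2$ satisfies the Hessian bounds of Lemma 4.1 with $K=K_2$. Since $\nabla D(w)=\nabla h(w)-\sigma(w-z_i)$ and $\sigma\le\beta$, the gradient error is at most
$$\eta_2\|\nabla D(w)\|\le2\eta_2\beta\big(\|w-u^\circ\|+\|z_i-u^\circ\|\big).$$
This is (4.1) with $\zeta=1/2$. Hence Lemma 2.5 applies at every step, and (2.4) gives
$$\|G(z_j)\|\le\sqrt3\,e^{-jc^2/(32\sigma^2)}\|G(z)\| .$$
The map $G$ vanishes at $P(z)$ and is bi-Lipschitz with constants $c$ and $4L$, where $4L/c\le16\kappa$. By the choice of $j$,
$$\|z_j-P(z)\|\le\eta_3\|z-P(z)\|.$$
Since $F_t(z)=t(z-P(z))$, this is the claim.

*Procedure 5.* By Lemma 2.2, Lemma 4.1 applies with $K=K_3$. Indeed, the gradient error is at most $\eta_3\beta\|w-x^*\|$, so (4.1) holds. Hence $\|x'-x^*\|\le\kappa^{-2}\|x-x^*\|$. Since $m\|u-x^*\|\le\|F(u)\|\le M\|u-x^*\|$ for all $u$, the last assertion follows. The proof is complete.

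We can now prove the main result.

**Theorem 4.1** Let Assumption 2 hold with the constants supplied in Step 0, and let $0<\varepsilon<1$. Then Algorithm 1 reaches $\|F(x_k)\|\le\varepsilon\|F(x_0)\|$ after at most
$$C\,N\chi\,\ln^3\kappa\,\ln(\kappa/\varepsilon) \tag{4.2}$$
evaluations of $F$, where $C$ is an absolute constant.

**Proof** Let $\ell=\ln\kappa\ge\ln2$. The reciprocals of $\zeta_0,\eta_1,\eta_2,\eta_3$ and the numbers $K_i$ are bounded by fixed powers of $\kappa$. Using (2.2), we obtain the following counts.

- Procedure 2 makes $O(\sqrt{M/L}\,\ell)$ evaluations of $F$.
- Procedure 3 calls Procedure 2 $O(\ell)$ times.
- Procedure 4 takes $O(\chi^2\ell)$ proximal steps. Each calls Procedure 3 $O(\sqrt{K_2})=O(L/(\bar m\chi))$ times.
- Procedure 5 calls Procedure 4 $O(\sqrt{\bar m/m}\,\ell)$ times.

One run of Procedure 5 therefore makes
$$O\Big(\sqrt{\frac{\bar m}m}\cdot\frac{\chi L}{\bar m}\cdot\sqrt{\frac ML}\;\ell^4\Big)=O(N\chi\ell^4)$$
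evaluations, and it occupies that many iterations of Algorithm 1.

The last point of the run is a candidate in Step 4. By Lemma 4.2, each run reduces $\|F_k\|$ by at least the factor $\kappa$. Hence $\lceil\ln(1/\varepsilon)/\ell\rceil\le\ln(\kappa/\varepsilon)/\ell$ runs suffice. Each iteration costs at most seven evaluations. The proof is complete.

**Remarks** Suppose only $m$ and $M$ are known. Round $m_\pm$ down, and $L_\pm$ and $\nu\le2M$ up, to numbers $2^im$ with $i\ge0$. This preserves Assumption 2 and changes $N\chi$ by a bounded factor. There are $O(\ln^5\kappa)$ candidate tuples. Running Procedure 5 for all of them side by side multiplies (4.2) by $O(\ln^5\kappa)$.

The conclusions of [2, 3] under level-set assumptions are also retained.

**Theorem 4.2** Let Assumption 1 (A) and (B) hold, and let the constants in Step 0 be any admissible ones. Then $\liminf\|\nabla\theta(x_k)\|=0$. If (C) also holds, then $\{x_k\}$ converges to a solution $x^*$ at which $F'(x^*)$ is nonsingular.

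**Proof** The iterates stay in the compact set $\Omega$, and $F'$ is uniformly continuous on a neighbourhood of $\Omega$. Hence, uniformly in $x\in\Omega$,
$$\theta(x-\tau q(x,\tau))=\theta(x)-\tau\|\nabla\theta(x)\|^2+o(\tau)\qquad(\tau\to0).$$
Suppose $\liminf\|\nabla\theta(x_k)\|>0$. Then, for large $k$, the test in Step 3 succeeds whenever $\tau_k$ is below a fixed positive number. So $\tau_k$ is eventually constant, and the test eventually always succeeds. This forces $F_k\to0$, hence $\nabla\theta(x_k)\to0$, a contradiction.

Under (C), $\|F'(x)v\|\ge m_0\|v\|$ on $\Omega$, so $\|\nabla\theta(x_k)\|\ge m_0\|F_k\|$. Since $\|F_k\|$ is monotone, $F_k\to0$. By (C) again, $\{x_k\}$ is a Cauchy sequence. The proof is complete.

## 5 Superlinear convergence analysis

The Hölder condition of [3] is not needed.

**Lemma 5.1** Suppose $x_k\to x^*$ and $F(x^*)=0$. Suppose $F$ is differentiable at $x^*$, with $J=F'(x^*)$ symmetric and nonsingular. Then $B_k\to J^2$.

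**Proof** Put $A=J^2$ and $r_k=\|x_k-x^*\|$. Then $\|s_k\|=\|F_k\|\asymp r_k$. For displacements $v_k=O(r_k)$, differentiability at $x^*$ gives
$$F(x_k+v_k)-F_k=Jv_k+o(r_k). \tag{5.1}$$
Applying this twice, we get $\gamma_k/\|s_k\|=Ae_i+o(1)$, where $i=1+(k\bmod n)$. Thus (3.1) is used for all large $k$. For $W_k=B_k^{-1}$ it reads
$$W_{k+1}=U_kW_kU_k^T+\frac{s_ks_k^T}{\gamma_k^Ts_k},\qquad U_k=I-\frac{s_k\gamma_k^T}{\gamma_k^Ts_k}.$$

Let $\Pi_i=I-e_ie_i^TA/(e_i^TAe_i)$. Then $U_k=\Pi_i+o(1)$, and direct multiplication shows
$$A^{-1}=\Pi_iA^{-1}\Pi_i^T+\frac{e_ie_i^T}{e_i^TAe_i}.$$
Hence $Z_k=W_k-A^{-1}$ satisfies
$$Z_{k+1}=U_kZ_kU_k^T+o(1). \tag{5.2}$$

Each $\Pi_i$ is an orthogonal projector for the inner product $u^TAv$. If $\Pi_n\cdots\Pi_1$ preserves the corresponding norm of $v$, then every factor fixes $v$. This gives $Av=0$, so $v=0$. The product therefore has norm $\rho_*<1$.

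With $|Z|=\|A^{1/2}ZA^{1/2}\|$, formula (5.2) gives
$$|Z_{(j+1)n}|\le(\rho_*^2+o(1))|Z_{jn}|+o(1).$$
Thus $Z_{jn}\to0$, and (5.2) then gives $Z_k\to0$. The proof is complete.

**Theorem 5.1** Under the hypotheses of Lemma 5.1, $\{x_k\}$ converges Q-superlinearly. In particular, this holds under Assumption 1, and hence under Assumption 2.

**Proof** By (5.1), $q(x_k,1)=A(x_k-x^*)+o(r_k)$. Lemma 5.1 then gives
$$x_k+d_k-x^*=(I-W_kA)(x_k-x^*)+o(r_k)=o(r_k).$$
By Step 4, $\|F_{k+1}\|\le\|F(x_k+d_k)\|=o(r_k)$. Since $r_{k+1}\asymp\|F_{k+1}\|$, we get $r_{k+1}=o(r_k)$. The last assertion follows from Theorem 4.2. The proof is complete.

## 6 A lower bound and examples

We report no numerical experiments. Instead we compare (4.2) with what any method can achieve. The next result adapts the classical argument for linear systems [16] to the set $E$.

**Theorem 6.1** Let $L\ge2\bar m$, $k\ge1$ and $n\ge3k+2$. Consider any deterministic method that uses values of $F$ and starts at $0$. There is an affine $F$ satisfying Assumption 2 with $\nu=0$ such that the first $k+1$ evaluation points all satisfy
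$$\|F(x)\|\ge e^{-6k/N}\|F(0)\|.$$

**Proof** We may take $m_+=m$. Let $\mathcal G$ be the Green function of the complement of $E$ with pole at infinity. For some $\xi\in(-m_-,m_+)$, it satisfies [17]
$$|\mathcal G'(u)|=\frac{|u-\xi|}{\sqrt{(u+L_-)(u+m_-)(m_+-u)(L_+-u)}}\qquad(-m_-<u<m_+),$$
and $\mathcal G(m_+)=0$. On $[0,m)$ the numerator is at most $2\bar m$, and the radicand is at least $L_-\bar m(m-u)L_+/2$. Integration gives $\mathcal G(0)\le4\sqrt2/N\le6/N$.

Bernstein's lemma [18] states that $|p(0)|\le e^{k\mathcal G(0)}\max_E|p|$ for polynomials of degree at most $k$. So every such $p$ with $p(0)=1$ has $\max_E|p|\ge e^{-6k/N}$.

By the minimax theorem, there is a probability measure $\mu$ on $E$ with $\int p^2\,d\mu\ge e^{-12k/N}$ for all these $p$. By Carathéodory's theorem, we may take $\mu$ to have $d\le2k+1$ atoms. Necessarily $d\ge k+1$, since otherwise some $p$ would vanish on its support. Let $A$ be the $d\times d$ tridiagonal Jacobi matrix of $\mu$. Its spectrum lies in $E$. For $v\in\operatorname{span}\{e_1,\dots,e_k\}$ we have $Av-e_1=-p(A)e_1$ for one of these polynomials, so
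$$\|Av-e_1\|\ge e^{-6k/N}. \tag{6.1}$$

Define
$$F(x)=U(AU^Tx-e_1)+m_+(I-UU^T)x,$$
where the orthonormal columns $u_1,\dots,u_d$ of $U$ are chosen as the method runs. After the $j$-th query $x^{(j)}$, choose $u_j$ orthogonal to the earlier columns and to all queries so far. After $k+1$ queries, choose the remaining columns in the same way. The dimension allows this.

Then $U^Tx^{(j)}\in\operatorname{span}\{e_1,\dots,e_{j-1}\}$. Since $A$ is tridiagonal, $F(x^{(j)})$ depends only on $u_1,\dots,u_j$, so the construction is consistent. Finally, $\|F(0)\|=1$, and $\|F(x^{(j)})\|\ge\|AU^Tx^{(j)}-e_1\|$. The result follows from (6.1). The proof is complete.

Thus, for $\varepsilon\le1/\kappa$, no dimension-free bound for a deterministic method can improve (4.2) by more than a factor $O(\chi\ln^3\kappa)$.

**Remarks** On an affine problem, a fixed pair of descent and ascent steps multiplies the error by $p(F')$, where $p(\lambda)=1+a\lambda-b\lambda^2$ and $b>0$. Suppose $\max_E|p|=1-\delta<1$. The identity
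$$m_-p(m_+)+m_+p(-m_-)=(m_++m_-)(1-bm_+m_-)$$
gives $\delta\le bm_+m_-$. One interval of $E$ has length at least $M/2$, and $|p|\le1$ on it, so $b\le32/M^2$. Hence order $M^2/(m_+m_-)$ pairs are needed in the worst case to halve the residual, whatever step lengths are chosen.

**Problem 1** In orthogonal coordinates unknown to the method, let $F$ be the gradient of
$$\psi(u)+u^TSv-\tfrac a2\|v\|^2.$$
Here $\psi$ is any $C^2$ function with $\mu_0I\preceq\nabla^2\psi\preceq M_0I$, and $\mu_0\le a\le M_0$, $\|S\|\le a$. By the Courant–Fischer theorem, Assumption 2 holds with
$$m_+=\mu_0,\qquad m_-=a,\qquad L_-=2a,\qquad L_+=2M_0.$$
Thus $\chi\le3$ and $N=2\sqrt{M_0/\mu_0}$. Up to logarithms, the bound equals the optimal one for minimizing $\psi$ alone, although $F'$ is indefinite and may vary by order $M_0$.

**Problem 2** Let $F(x)=Ax-(\psi(x_1),\dots,\psi(x_n))^T$, where $A$ is the discrete Dirichlet operator $-\Delta$ on a uniform mesh of width $h$, and $\psi$ is $C^1$. This has the semilinear form of the test problem in [3]. Suppose $\psi'$ takes values in a fixed compact interval whose distance from the spectrum of $A$ is bounded below independently of $h$.

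By Weyl's inequalities, $m_\pm$, $L_-$ and $\nu$ can be chosen independent of $h$, with $L_+=O(h^{-2})$. Up to logarithms, Theorem 4.1 gives $O(h^{-1})$ evaluations, whereas $M^2/(m_+m_-)$ is of order $h^{-4}$.

We do not know whether the factor $\chi$ in (4.2) can be removed in general.
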